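# Instantaneous Privacy in Multi-armed Bandits: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the minimax regret of $K$-armed bandits with rewards in $[0,1]$ under $\epsilon$-instantaneous differential privacy. It is
$$\min\Big\{T,\ \sqrt{KT}+(K/\epsilon)^{2/3}\log^{1/3}\big(e+T(\epsilon/K)^{2/3}\big)\Big\}.$$
This corrects the minimax theorem of Basu, Dimitrakakis and Tossou for this notion and closes a polynomial gap from both sides. More generally, we find the minimax rate when every window of $w$ consecutive actions must be private. The case $w=1$ is instantaneous privacy, and the case $w=T$ amounts to standard differential privacy. For fixed $\epsilon$ and $w$, we also attain the Lai–Robbins constant on Bernoulli bandits.

## 1. Introduction

A randomised algorithm is *$\epsilon$-differentially private* (DP) if changing one input record changes the probability of any output event by a factor of at most $e^\epsilon$ (Dwork et al., 2006). A bandit algorithm produces its actions one at a time, so one must decide what counts as its output. In a clinical trial, we may require the whole list of treatments to reveal little about any patient. We may instead require this of each new treatment, given the earlier ones. The first requirement is DP, and the second is *instantaneous* DP.

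Basu, Dimitrakakis and Tossou (2019), henceforth BDT, formalise both notions and state minimax regret lower bounds for them. For instantaneous DP, bounded $\epsilon$ and large $T$, their bound is a constant multiple of
$$\sqrt{\frac{(K-1)T}{2\epsilon(e^{2\epsilon}-1)}}.\tag{1}$$

Under DP, the rate is now known to be $\min\{T,\sqrt{KT}+K/\epsilon\}$ up to logarithms. Under instantaneous DP, we know of no valid minimax bounds beyond the non-private lower bound and the upper bounds inherited from DP. For two arms and $\epsilon=1/T$, these leave the entire range from $\sqrt T$ to $T$ open. We show that the answer in this example is $T^{2/3}\log^{1/3}T$.

**Our Contribution.** Theorem 1 gives the minimax rate for every number of arms, horizon, privacy level and window length. It therefore covers both non-local definitions of BDT and the notions between them. It also shows that (1) fails for bounded rewards.

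The lower bound uses a KL-divergence decomposition in which information about an arm is paid for by suboptimal actions. The upper bound uses a mechanism in which one binary action carries information about many arms at once. We also settle, for Bernoulli bandits, the problem-dependent regret under instantaneous DP, which BDT list as open.

| Privacy notion | Minimax and Bayesian minimax regret (capped at $T$) | Problem-dependent regret |
|---|---|---|
| Instantaneous DP | $\sqrt{KT}+\Psi$ | Lai–Robbins constant |
| Windows of length $w$ | $\sqrt{KT}+\Psi+B\log(1+(w/B)^{1/3})$ | Lai–Robbins constant (fixed $w$) |
| DP | $\sqrt{KT}+B\log(e+T/B)$ | Azize et al. (2025) |

*Table 1. Here $B=K/\epsilon$ and $\Psi=B^{2/3}\log^{1/3}(e+T/B^{2/3})$. We claim novelty for the first two rows.*

Sections 2 and 3 fix the model. Section 4 describes the mechanisms, Section 5 states the regret bounds, and Section 6 discusses earlier work. Proofs are in the appendices.

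## 2. Multi-armed Bandits

An environment $\nu$ consists of $K\ge2$ distributions on $[0,1]$ with means $\mu_a$. Let $a^*$ be a best arm, $\mu^*$ its mean, and $\Delta_a=\mu^*-\mu_a$. At time $t\le T$, a policy $\pi$ draws $a_t$ from a kernel $\pi_t(\cdot\mid a^{t-1},r^{t-1})$ and observes a fresh reward $r_t$ from that arm. The horizon $T$ is known. With $N_a(t)$ the number of pulls of arm $a$ up to time $t$, the regret is
$$\mathrm{Reg}(\pi,\nu,T)=\sum_a\Delta_a\,\mathbb E[N_a(T)].$$

The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We write $\mathrm{kl}$ for the Bernoulli KL-divergence, and $\phi(z)=\sqrt z+z$. We use two published bandit results.

**Fact 1** (Auer et al., 2002, Theorem 5.1 and its proof). For all $K\ge 2$ and $T\ge 1$, there is a prior on Bernoulli environments under which every policy has average regret at least $c\min\{T,\sqrt{KT}\}$.

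**Fact 2** (Sajed and Sheffet, 2019). For each $T\ge2$, there is an $\epsilon$-DP policy with regret $O\big(\sum_{a\ne a^*}\log T/\Delta_a+K\log T/\epsilon\big)$ on every environment with a unique best arm.

## 3. Differential Privacy in Bandits: Definitions

Two sequences in $[0,1]^T$ are *neighbours* if they differ in one entry. For an interval $I\subseteq[T]$, put
$$\pi_I(a^T\mid r^T)=\prod_{t\in I}\pi_t(a_t\mid a^{t-1},r^{t-1}).$$

**Definition 1 (Private Bandits).** Consider the condition
$$\pi_I(a^T\mid r^T)\le e^\epsilon\,\pi_I(a^T\mid r'^T)\quad\text{for all $a^T$ and all neighbours $r^T,r'^T$}.$$
The policy is

- *$\epsilon$-DP* if the condition holds for $I=[T]$;
- *$\epsilon$-instantaneous DP* if it holds whenever $|I|=1$;
- *$(\epsilon,w)$-private* if it holds whenever $|I|\le w$.

The first two notions are those of BDT, with the second imposed at every round. The third limits what any $w$ consecutive actions reveal to an observer who knows the earlier actions.

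**Lemma 1.** An $(\epsilon,T)$-private policy is $\epsilon$-DP. An $\epsilon$-DP policy is $(2\epsilon,T)$-private after a modification on histories of probability zero.

Hidden randomness needs care here. Past actions may reveal a hidden seed in a way that depends on the rewards, so a mixture of $(\epsilon,w)$-private policies need not be $(\epsilon,w)$-private. The next lemma lets us use seeds anyway.

**Lemma 2 (Removing the Seed).** Let $\omega$ be a random seed independent of the environment's outcomes. Suppose that each policy $\pi^\omega$ is $(\epsilon,w)$-private and that $\mathbb E_\omega\mathrm{Reg}(\pi^\omega,\nu,T)\le R$ for all $\nu$. Then some $(\epsilon,w)$-private policy has regret at most $R+4\log_2(KT)+3$ for all $\nu$.

## 4. Mechanisms for Achieving Differential Privacy

In this section, every random choice other than the signals $Y$ is read from the seed.

**Testing Many Arms at Once.** The following test compares each arm of a set $S$ with a threshold $\theta$. Its parameters are a margin $d\in(0,1]$, confidence levels $h,L\ge1$, an integer $P\ge1$, and two distinct arms $b_{+1},b_{-1}$. Put
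$$q=\lceil 50L/P\rceil,\qquad \gamma=\sqrt{\frac{50L}{qP}}\le1,\qquad n=\Big\lceil \frac{2h}{d^2}+\frac{2q\gamma}{\epsilon d}\Big\rceil .$$

1. Pull each $a\in S$ a further $n$ times, and let $\hat\mu_a$ be the mean of these rewards. Let $v_a$ be $2(\hat\mu_a-\theta)/d$ clipped to $[-1,1]$.
2. Partition $S$ into as few groups of size at most $\lfloor\gamma^{-2}\rfloor$ as possible. To send a *signal* for a group $G$, draw fresh uniform signs $(\sigma_a)_{a\in G}$ and play $b_Y$, where
$$\mathbb P(Y=y)=\frac12+\frac y4\sin\Big(\gamma\sum_{a\in G}\sigma_av_a\Big),\qquad y=\pm1 .$$
Discard the reward of this round.
3. Hold $P$ *sessions*, each consisting of $q$ signals per group. Leave $w-1$ *idle* rounds between consecutive sessions.
4. Arm $a$ *passes* if the sum of $\sigma_aY$ over the signals of its group is positive.

The test ignores the idle rounds, which another procedure will fill. Its verdicts are functions of the actions and the seed.

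**Lemma 3 (Private Threshold Test).**

(a) We have $n\le C\big(h/d^2+\phi(L/P)/(\epsilon d)\big)$, and there are at most $P+150|S|L$ signals.

(b) An arm with $x=|\mu_a-\theta|\ge d$ is placed on the wrong side of $\theta$ with probability at most $e^{-hx^2/d^2}+e^{-L}$.

(c) For a fixed seed, changing one reward changes the product of the signal probabilities in any $w$ consecutive rounds by a factor of at most $e^\epsilon$.

**Elimination.** The procedure $\mathsf{Elim}(T',u,H)$ takes a horizon $T'>0$, an accuracy parameter $u\ge2$, and a parameter $H\ge1$ that limits idling. Put
$$J=\max\Big\{1,\Big\lceil\log_{4/3}\min\{u,\sqrt{T'/K}\}\Big\rceil\Big\},\qquad D_j=(3/4)^j,\qquad d_j=D_j/4 .$$
It maintains an active set $A_j$, a champion $\hat a_j\in A_j$, and a lower estimate $\ell_j$ of $\mu^*$. Initially $A_0=[K]$, $\hat a_0=1$ and $\ell_0=0$.

In phase $j$, a *stage-$i$ test* has margin $d_j$ and parameters
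$$h=2(J-j)+i+1,\qquad L_i=3J+i+1,\qquad P_{j,i}=\big\lceil\min\{H2^{-i/3},\,L_i+M_{j,i}\}\big\rceil,$$
where
$$M_{j,i}=L_i^{1/3}\Big(\frac{2^{-i}|A_j|}{\epsilon D_j}\Big)^{2/3}.$$

If $j=J$ or $|A_j|=1$, the procedure plays $\hat a_j$ from then on. Otherwise it executes phase $j$:

1. Draw $(b_{+1},b_{-1})$ uniformly among the ordered pairs of distinct arms of $A_j$.
2. *Search.* Set $S_{j,0}=A_j$. For $i=0,1,\dots$, apply a stage-$i$ test to $S_{j,i}$ with threshold $\ell_j+2d_j$, and let $S'$ be the set of arms that pass.
   - If $S'=\emptyset$, end the search with $\ell_{j+1}=\ell_j$ and $\hat a_{j+1}=\hat a_j$.
   - If $|S'|>2^{-(J-j)}|S_{j,i}|$, the search *succeeds*. End it with $\ell_{j+1}=\ell_j+d_j$ and $\hat a_{j+1}$ uniform in $S'$.
   - Otherwise, continue with $S_{j,i+1}=S'$.
3. *Prune.* Apply a new stage-$0$ test to $A_j$ with threshold $\ell_j-d_j$. Let $A_{j+1}$ consist of $\hat a_{j+1}$ and the arms that pass.

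**Lemma 4 (Regret of Elimination).** Let $B=K/\epsilon$. The regret of $\mathsf{Elim}(T',u,H)$ over its first $\lfloor T'\rfloor$ non-idle rounds is at most
$$C\Big(\sqrt{KT'}+\frac{T'}u+B^{2/3}\log^{1/3}u+B\,\phi\Big(\frac{\log u}H\Big)\Big).$$
The procedure leaves at most $30wH\log u$ idle rounds, and none if $H=1$ or $w=1$.

## 5. Regret Bounds for Private Bandits

**Trade-off between Privacy and Performance.** The exponent $2/3$ has a simple informal explanation. A policy with regret $R$ pulls a typical bad arm about $R/K$ times. Changing those rewards moves each action probability by a relative amount of about $\epsilon R/K$. Only about $R$ actions are informative, so the total information is about $R(\epsilon R/K)^2$. This reaches one at $R=(K/\epsilon)^{2/3}$.

**KL-divergence Decomposition.** Let $\nu_1$ be the deterministic environment in which arm $1$ pays $1/2$ and all other arms pay $0$. For $a\ge2$, obtain $\nu_a$ by raising the reward of arm $a$ to $1$.

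**Lemma 5 (Stopped Private KL-divergence Decomposition).** Let $\pi$ be $(\epsilon,w)$-private. Fix $a\ge2$, a real $n>0$ and an integer $1\le U\le T$. Stop at time $U$, or at the first $t$ with $N_a(t)>n$ if that is earlier. Let $\mathbb P_1,\mathbb P_a$ be the laws of the stopped action sequence under $\nu_1,\nu_a$, and put $x=\epsilon n$. Then

(a) $\mathrm{KL}(\mathbb P_1\|\mathbb P_a)\le12x^2\,\mathrm{Reg}(\pi,\nu_1,T)$ if $x\le1$;

(b) $\mathrm{KL}(\mathbb P_1\|\mathbb P_a)\le\lceil U/w\rceil\min\{x,3x^2\}$.

### 5.1 Minimax Regret

Let $\mathrm{Reg}_{\rm minimax}(T)=\inf_\pi\sup_\nu\mathrm{Reg}(\pi,\nu,T)$, where $\pi$ ranges over the privacy class under discussion.

**Theorem 1 (Private Minimax Regret).** Let $K\ge2$, $1\le w\le T$, $0<\epsilon\le1$ and $B=K/\epsilon$. For $(\epsilon,w)$-private policies,
$$\mathrm{Reg}_{\rm minimax}(T)\asymp\min\Big\{T,\ \sqrt{KT}+B^{2/3}\log^{1/3}\Big(e+\frac T{B^{2/3}}\Big)+B\log\Big(1+\Big(\frac wB\Big)^{1/3}\Big)\Big\}.\tag{2}$$

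At $\epsilon=1$, the right side has order $\min\{T,\sqrt{KT}\}$. By Fact 1, this is also the rate for every $\epsilon>1$.

**Corollary 1 (Instantaneous DP and DP).** Under $\epsilon$-instantaneous DP,
$$\mathrm{Reg}_{\rm minimax}(T)\asymp\min\big\{T,\ \sqrt{KT}+B^{2/3}\log^{1/3}(e+T/B^{2/3})\big\}.$$
Under $\epsilon$-DP,
$$\mathrm{Reg}_{\rm minimax}(T)\asymp\min\{T,\ \sqrt{KT}+B\log(e+T/B)\}.$$

### 5.2 Bayesian Minimax Regret

The rate is unchanged when the learner is told the prior.

**Corollary 2 (Private Bayesian Minimax Regret).** For $(\epsilon,w)$-private policies, $\sup_Q\inf_\pi\int\mathrm{Reg}(\pi,\nu,T)\,dQ(\nu)$ has the order (2). One prior, depending only on $K$ and $T$, attains this order for all $\epsilon$ and $w$.

### 5.3 Problem-dependent Regret

**Theorem 2 (Problem-dependent Regret).** Fix $K$, $\epsilon>0$ and $w$. There are $(\epsilon,w)$-private policies $\pi^{(T)}$ such that, on every Bernoulli environment with means in $(0,1)$ and a unique best arm,
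$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(\pi^{(T)},\nu,T)}{\log T}\le\sum_{a\ne a^*}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}.$$

The right side is the lower bound of Lai and Robbins (1985) for consistent policies without privacy.

### 5.4 Discussion

For fixed $K$ and $\epsilon$ and all large $T$, Corollary 1 gives regret at most $C\sqrt{KT}$, with $C$ independent of $\epsilon$. Hence (1) cannot hold for rewards in $[0,1]$, the class to which BDT apply it in their Bayesian corollary.

Instantaneous DP preserves the non-private rate at *every* horizon exactly when $\epsilon$ is at least of order $K^{-1/2}$. In that case $B^{2/3}\le CK$. Otherwise, the horizon $T=\lceil B^{2/3}\rceil$ shows a loss of order $(K\epsilon^2)^{-1/6}$. Under DP, the corresponding threshold for $\epsilon$ is a constant.

The last term of (2) is at most $B^{2/3}w^{1/3}$. Windows of length up to $\log(e+T/B^{2/3})$ therefore have the same rate as single actions.

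## 6. Existing Bounds for Non-private and Private Bandits

**Non-private Bounds.** The minimax rate $\sqrt{KT}$ is due to Auer et al. (2002) and Audibert and Bubeck (2009). From the latter we take the idea of charging regret to the amount by which the best arm is underestimated. Our search and pruning steps descend from median elimination (Even-Dar et al., 2006) and its use by Karnin et al. (2013). The policy of Theorem 2 follows the pattern of double explore-then-commit (Jin et al., 2021).

**Bounds for Differentially Private Bandits.** Shariff and Sheffet (2018) show that DP costs order $K\log T/\epsilon$ on fixed instances, and Sajed and Sheffet (2019) match this. Combined with Lemma 1, the algorithm of the latter paper is already incompatible with (1), but it does not identify the true rate. Azize et al. (2025) find the asymptotic constant for Bernoulli rewards.

Azize and Basu (2022) prove a minimax lower bound of order $\sqrt{KT}+K/\epsilon$ under DP, and Luu (2026) gives a version for bounded rewards. Luu also reports that a concurrent preprint of Dewasurendra states a sharper rate for pure DP. We have not seen that preprint and claim no priority for the DP half of Corollary 1.

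Luu determines the rates under *joint* DP up to logarithms and attains the non-private asymptotic constant there. That learner, like ours, plays good arms while it waits. Joint DP hides a person's own arm from the observer, whereas Definition 1 conditions on it, so those bounds do not transfer. Tossou and Dimitrakakis (2016) use per-round privacy and state a constant additive cost under approximate DP. For local privacy, which we do not treat, see BDT and Ren et al. (2020).

**Other Borrowed Ideas.** Lemma 2 is Newman's (1991) argument for reducing shared randomness. One-bit private reports based on random signs appear in Bassily and Smith (2015). The lower bound combines group privacy on a rarely pulled arm (Shariff and Sheffet, 2018), the quadratic bound on expected privacy loss (Dwork et al., 2010), and the change of measure of Garivier et al. (2019). Our windows constrain outputs, whereas the $w$-event privacy of Kellaris et al. (2014) protects windows of inputs.

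## 7. Discussion and Future Work

Instantaneous DP has an additive cost of order $(K/\epsilon)^{2/3}$, times a logarithmic factor that we identify exactly. The saving over DP reflects a weaker guarantee: our policy deliberately lets information accumulate in the action history. Theorem 1 quantifies how the saving disappears as longer stretches of that history are protected.

Our constants are large, and the choice of seeds in Lemma 2 is not explicit. We have not treated unknown horizons or unbounded rewards of finite variance.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Azize and D. Basu. When privacy meets partial information. NeurIPS, 2022.
- A. Azize, Y. Wu, J. Honda, F. Orabona, S. Ito and D. Basu. Optimal regret of Bernoulli bandits under global differential privacy. arXiv:2505.05613, 2025.
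- R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. STOC, 2015.
- D. Basu, C. Dimitrakakis and A. Tossou. Privacy in multi-armed bandits: Fundamental definitions and lower bounds. arXiv:1905.12298, 2019.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. FOCS, 2010.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.
- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next. *Math. Oper. Res.*, 2019.
- T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit. COLT, 2021.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- G. Kellaris, S. Papadopoulos, X. Xiao and D. Papadias. Differentially private event sequences over infinite streams. *PVLDB*, 2014.
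- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592, 2026.
- I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.
- W. Ren, X. Zhou, J. Liu and N. Shroff. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
- T. Sajed and O. Sheffet. An optimal private stochastic-MAB algorithm based on an optimal private stopping rule. ICML, 2019.
- R. Shariff and O. Sheffet. Differentially private contextual linear bandits. NeurIPS, 2018.
- A. Tossou and C. Dimitrakakis. Algorithms for differentially private multi-armed bandits. AAAI, 2016.

## Appendix A. Proofs of Section 3 (Definitions)

**Proof of Lemma 1.** The first claim is immediate. For the second, summing over later actions shows that each $\pi_{[s]}$ changes by a factor of at most $e^\epsilon$ between neighbours. In particular, whether a prefix $a^s$ has positive probability does not depend on the rewards.

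Make the policy uniform after every prefix of probability zero. For $I=\{s+1,\dots,t\}$, we then have either $\pi_I=\pi_{[t]}/\pi_{[s]}$ for all reward sequences, or $\pi_I=K^{-|I|}$ for all reward sequences. Both cases give the factor $e^{2\epsilon}$. ∎

**Proof of Lemma 2.** Round the rewards down to multiples of $1/T$ before giving them to $\pi^\omega$. This preserves privacy. It changes each gap by at most $1/T$, so the averaged regret is at most $R+1$.

There are $(T+1)^{KT}$ tables of rounded outcomes, with one entry per round and arm. For each table and each arm, the expected number of pulls under $\pi^\omega$ is a function of $\omega$ with values in $[0,T]$.

Let $b=\lceil4\log_2(KT)\rceil$ and draw $2^b$ independent seeds. By Hoeffding's inequality, the empirical average of one such function exceeds its mean by more than $1/K$ with probability at most $e^{-2(KT)^2}$. Since
$$K(T+1)^{KT}e^{-2(KT)^2}<1,$$
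some list of seeds avoids all these events. A uniform choice from this list has regret at most $R+2$ in every environment.

The new policy plays arms $1$ and $2$ uniformly for $b$ rounds. It reads these actions as an index into the list and runs the selected policy in the remaining rounds. Every action sequence now fixes the seed, so the policy is $(\epsilon,w)$-private. Its regret is at most $b+R+2$. ∎

## Appendix B. Proofs of Section 4 (Mechanisms)

**Proof of Lemma 3.** (a) With $z=50L/P$, we have $q\gamma=\sqrt{qz}\le\phi(z)$, which gives the bound on $n$. There are at most $1+2|S|\gamma^2$ groups. The number of signals is therefore at most $qP+100|S|L\le P+150|S|L$.

(b) By Hoeffding's inequality, $v_a=\operatorname{sign}(\mu_a-\theta)$ except with probability $e^{-nx^2/2}\le e^{-hx^2/d^2}$. The addition formula for the sine and the independence of the signs give
$$\mathbb E[\sigma_aY\mid v]=\frac12\sin(\gamma v_a)\prod_{b\in G\setminus\{a\}}\cos(\gamma v_b).$$
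The product is at least $1-|G|\gamma^2/2\ge1/2$, and $\sin\gamma\ge4\gamma/5$. Thus $v_a\mathbb E[\sigma_aY\mid v]\ge\gamma/5$ when $|v_a|=1$. Given $v$, the $qP$ variables $\sigma_aY$ are independent. Hoeffding's inequality bounds the probability that the verdict disagrees with $v_a$ by $e^{-qP\gamma^2/50}=e^{-L}$.

(c) One reward changes a single $v_a$, by at most $2/(nd)$. Each signal probability of that group changes by at most $\gamma/(2nd)$ and is at least $1/4$. Its logarithm therefore changes by at most $2\gamma/(nd)$. A window of $w$ rounds meets at most one session, so the total change is at most $2q\gamma/(nd)\le\epsilon$. ∎

**Proof of Lemma 4.** For $u\ge2$ we have $J\le5\log u$. A stage-$i$ test pauses $P_{j,i}-1\le H2^{-i/3}$ times, and it never pauses if $H=1$. Since $1+\sum_{i\ge0}2^{-i/3}<6$, the claims on idle rounds follow.

For the regret, assume $T'\ge K$, since otherwise $T'\le\sqrt{KT'}$. We let all phases run to completion, which can only increase their cost. Sets and costs attached to phases or stages that are not executed are empty or zero.

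Write $s=J-j$. In a stage-$i$ test of phase $j$, we have $e^{-L_i}\le D_je^{-h}$, and $xe^{-hx^2/d_j^2}$ is decreasing for $x\ge d_j$. By Lemma 3(b), the conditional error probability $p$ of an arm at distance $x\ge d_j$ from the threshold satisfies
$$p\le e^{-2s-i},\qquad\text{and}\qquad xp\le D_je^{-2s-i}\ \text{ if }x\le1.\tag{3}$$
Note that $\ell_j$ is nondecreasing, and that $\ell_j+D_j$ is nonincreasing and at most $1$.

**Step 1: The cost of errors.** Put $W_j=(\ell_{j+1}-\mu_{\hat a_{j+1}})_+$ if the search of phase $j$ succeeds, and $W_j=0$ otherwise. Call phase $j$ *faulty* if $W_j>0$, or if $a^*$ takes part in and fails one of its tests with threshold at most $\mu^*-d_j$. Define
$$Z_j=\sum_{k<j}\big(D_k\mathbf 1\{k\text{ is faulty}\}+W_k\big),\qquad Z=Z_J .$$

At stage $i$, an arm becomes the new champion with conditional probability at most $2^s/|S_{j,i}|$ times its probability of passing. If it causes $W_j>0$, it lies below the search threshold by some $x\in(d_j,1]$, and $W_j\le x$. Summing (3) over arms and stages gives
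$$\mathbb P(j\text{ is faulty})\le C2^se^{-2s}\le C2^{-s},\qquad \mathbb EW_j\le CD_j2^{-s}.$$
Therefore $\mathbb EZ\le CD_J\sum_{s\ge1}(2/3)^s\le CD_J$.

**Step 2: Invariants.** At every index $j$ that the procedure reaches,
$$\mu^*\le\ell_j+D_j+Z_j,\qquad \Delta_{\hat a_j}\le D_j\mathbf 1\{|A_j|\ge2\}+Z_j.\tag{4}$$

Suppose first that no earlier phase is faulty. We show by induction that
$$a^*\in A_j\qquad\text{and}\qquad \ell_j\le\mu_{\hat a_j}\le\mu^*\le\ell_j+D_j .$$
This holds at $j=0$. Pruning retains $a^*$ because $\mu^*\ge\ell_j$. A successful search leaves $\ell_j+D_j$ unchanged and has $W_j=0$. An unsuccessful search rejects $a^*$, so $\mu^*<\ell_j+3d_j=\ell_{j+1}+D_{j+1}$. This completes the induction and gives (4).

Otherwise, let $k<j$ be the first faulty phase. Then $\mu^*\le\ell_k+D_k\le\ell_j+D_k$. The estimate $\ell$ changes only when a champion is drawn, so $\mu_{\hat a_j}\ge\ell_j-\sum_{k'<j}W_{k'}$. These two inequalities give (4).

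**Step 3: Bad arms disappear.** For an executed phase, let $F_j=\{a\in A_j:\Delta_a>2Z_j\}$. These sets decrease, and $F_j$ is determined before phase $j$ begins.

Suppose $a\in F_j$ and $D_j\le\Delta_a/3$. By (4),
$$\mu_a\le\ell_j+D_j-\Delta_a/2\le\ell_j-2d_j,$$
so $a$ passes the pruning test with conditional probability at most $e^{-2}<(3/4)^2$. It cannot remain in $F_{j+1}$ as the champion, since (4) would then give $\Delta_a\le D_{j+1}+Z_{j+1}<3\Delta_a/4$.

The first $k$ with $D_k\le\Delta_a/3$ has $D_k>\Delta_a/4$. Hence, for every suboptimal arm,
$$\mathbb P(a\in F_j)\le\min\{1,16D_j^2/\Delta_a^2\}.\tag{5}$$

Put $V_j=\sum_{a\in F_j}\Delta_a^2$ and $G_{j,i}=\sum_{a\in F_j\cap S_{j,i}}\Delta_a$. By (5), $\mathbb EV_j\le16KD_j^2$. Since $|S_{j,i}|\le2^{-is}|A_j|$, Cauchy–Schwarz gives $G_{j,i}\le(2^{-is}|A_j|V_j)^{1/2}$. With $|A_j|\le K$ and Jensen's inequality, we obtain
$$\mathbb EG_{j,i}\le4KD_j2^{-is/2},\qquad \mathbb E\frac{G_{j,i}}{|A_j|^{1/3}}\le4K^{2/3}D_j2^{-i/2}.\tag{6}$$
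We also have
$$\sum_j\frac{\mathbb EG_{j,i}}{D_j}\le CK2^{-i/2}.\tag{7}$$
For $i\ge1$, this follows by summing the first bound in (6) over $s\ge1$. For $i=0$, it follows from (5), because $\sum_j\min\{\Delta_a/D_j,16D_j/\Delta_a\}\le C$ for each suboptimal arm.

**Step 4: Summing the regret.** By (4), the final champion has gap at most $D_J+Z$. A pull in phase $j$ of an arm outside $F_j$ costs at most $2Z$. Among the first $\lfloor T'\rfloor$ non-idle rounds, these two kinds of pulls cost at most $CT'D_J$ in expectation. It remains to count pulls of arms in $F_j$.

*Sampling rounds.* The choice of $P_{j,i}$ gives
$$\phi(L_i/P_{j,i})\le\phi(2^{i/3}L_i/H)+2\sqrt{L_i/M_{j,i}}.$$
Using $L_i\le4J(i+1)$ and Lemma 3(a), the sample size per arm satisfies
$$n_{j,i}\le C(i+1)2^{i/3}\Big(\frac{J-j}{D_j^2}+\frac{J^{1/3}}{|A_j|^{1/3}(\epsilon D_j)^{2/3}}+\frac{\phi(J/H)}{\epsilon D_j}\Big).$$
Including pruning, the sampling cost is at most $2\sum_{j,i}n_{j,i}G_{j,i}$. Apply (6) to the first two terms and (7) to the third. The series $\sum_i(i+1)2^{-i/6}$ and $\sum_jD_j^{1/3}$ converge, and $\sum_{j<J}(J-j)/D_j\le C/D_J$. The expected cost is thus at most
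$$C\big(K/D_J+B^{2/3}J^{1/3}+B\phi(J/H)\big).$$

*Signals.* An executed stage has $1\le|S_{j,i}|\le2^{-i}K$. By Lemma 3(a), phase $j$ has at most
$$C\Big(KJ+J^{1/3}\big(|A_j|/(\epsilon D_j)\big)^{2/3}\Big)$$
signals. This bound is fixed before the signalling pair is drawn. The cost still to be counted for each signal is at most $\sum_{y=\pm1}\Delta_{b_y}\mathbf 1\{b_y\in F_j\}$. This quantity is at most $2$, and its conditional mean at the start of the phase is $2G_{j,0}/|A_j|$. By (6), the expected cost over all phases is at most $C(KJ^2+B^{2/3}J^{1/3})$. Moreover, $J^2\le C/D_J$.

Finally, the choice of $J$ gives $T'D_J+K/D_J\le T'/u+C\sqrt{KT'}$. Together with $J\le5\log u$, this proves the lemma. ∎

## Appendix C. Proofs of Section 5 (Regret Bounds)

### C.1 Proofs for Minimax and Bayesian Regret

Write
$$\Psi=B^{2/3}\log^{1/3}(e+T/B^{2/3}),\qquad \rho=\min\{B,B^{2/3}w^{1/3}\},\qquad \kappa=\max\{1,w/B\}.$$
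Checking the cases $w\le B$ and $w>B$ gives
$$B^{2/3}\le\rho\le B,\qquad w(B/\rho)^2=\kappa\rho,\qquad \rho\log(e\kappa)\asymp B\log\big(1+(w/B)^{1/3}\big).\tag{8}$$
Also $\Psi\le B+\log(e+T)$, and hence
$$\Psi\le\min\{B,\Psi\}+2\sqrt T.\tag{9}$$

**Proof of Lemma 5.** Along a fixed action path, the two reward histories before any round up to the stopping time differ in at most $n$ entries. Changing these entries one at a time shows that $\pi_I$ differs by a factor of at most $e^x$ between the environments, for every interval $I$ of the stopped path with $|I|\le w$.

Let $p,p'$ be distributions within a factor $e^x$ of each other. Then $|p_b-p'_b|\le(e^x-1)\min\{p_b,p'_b\}$, so
$$(p_b-p'_b)^2/p'_b\le(e^x-1)^2p_b.\tag{10}$$

(a) Apply this to the kernels of one round. Summing over the arms other than $1$ gives $|p_1-p'_1|\le(e^x-1)(1-p_1)$. For $b=1$, the left side of (10) is therefore also at most $(e^x-1)^2(1-p_1)$. For $x\le1$,
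$$\mathrm{KL}(p\|p')\le\chi^2(p\|p')\le2(e^x-1)^2(1-p_1)\le6x^2(1-p_1).$$
By the chain rule, the total divergence is at most $6x^2\,\mathbb E_{\nu_1}[T-N_1(T)]=12x^2\,\mathrm{Reg}(\pi,\nu_1,T)$.

(b) Split time into $\lceil U/w\rceil$ blocks of length at most $w$. Given the past, the two laws of the stopped continuation through a block are within a factor $e^x$. Their divergence is at most $x$. It is also at most $3x^2$, by (10) if $x\le1$ and trivially otherwise. Apply the chain rule. ∎

**Proof of Theorem 1: lower bound.**

**Step 1: Choosing an arm.** Let
$$R=\mathrm{Reg}(\pi,\nu_1,T)+\frac1{K-1}\sum_{a\ge2}\mathrm{Reg}(\pi,\nu_a,T).$$
The first round alone gives $R\ge1/2$. Assume $R\le T/64$ until Step 5.

The number $R$ is the average over $a\ge2$ of $\frac{K-1}2\mathbb E_{\nu_1}N_a(T)+\mathrm{Reg}(\pi,\nu_a,T)$. So some $a$ satisfies both $\mathbb E_{\nu_1}N_a(T)\le4R/K$ and $\mathrm{Reg}(\pi,\nu_a,T)\le R$. We use Lemma 5 with this arm and $n=16R/K$, so that $x=16R/B$.

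**Step 2: Change of measure.** Let $U$ be an integer with $64R\le U\le T$. The event $E=\{N_a(U)\le n\}$ is determined by the stopped path. Markov's inequality gives $\mathbb P_1(E)\ge3/4$. On $E$, at least $U/2$ rounds avoid arm $a$, and each costs at least $1/2$ in $\nu_a$. Thus $\mathbb P_a(E)\le4R/U$. By data processing and $U/(4R)\ge16$,
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_a)\ge\frac34\log\frac U{4R}-\log2\ge\frac12\log\frac U{4R}\ge1.\tag{11}$$

**Step 3: The term $\Psi$.** If $x>1$, then $R>B/16$. Otherwise take $U=T$, and put $z=R/B^{2/3}$ and $y=T/B^{2/3}$. Lemma 5(a) and (11) give $Cz^3\ge\log(y/(4z))\ge1$. In particular $z\ge c$, so
$$\log(e+y)\le\log\frac y{4z}+\log(e+4z)\le Cz^3 .$$
In both cases, $R\ge c\min\{B,\Psi\}$.

**Step 4: The window term.** Take $U=\lceil64R\rceil\le66R$. Lemma 5(b) and (11) give $1\le3x^2(1+66R/w)$, so $R\ge c\rho$.

Now let $w>B$, so that $R\ge cB$. If $w\ge64R$, the choice $U=w$ gives $\log(w/(4R))\le2x$. If $w<64R$, this logarithm is at most $\log16$. In either case,
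$$\log(e\kappa)=\log\frac w{4R}+\log\frac{4eR}B\le C\frac RB .$$
Thus $R\ge c\rho\log(e\kappa)$ for every $w$.

**Step 5: The prior.** Without any assumption on $R$, we have shown
$$R\ge c\min\big\{T,\ \min\{B,\Psi\}+\rho\log(e\kappa)\big\}.$$
The number $R/2$ is the Bayesian regret under the prior with mass $1/2$ on $\nu_1$ and the rest spread evenly over $\nu_2,\dots,\nu_K$. Mix this prior equally with that of Fact 1. By (8) and (9), every $(\epsilon,w)$-private policy has Bayesian regret at least a constant times the right side of (2). ∎

**Proof of Theorem 1: upper bound.**

**Step 1: Filling the idle rounds.** Put $y_0=T/\rho$, $y_{k+1}=\sqrt{y_k}$ and $\bar y=(480\kappa)^4$. Let $m\ge0$ be the first index with $y_m<\bar y$. The policy has levels $0,\dots,m$. Level $0$ receives all rounds, and level $k+1$ receives the idle rounds of level $k$. Each level has its own clock and seed and uses only its own rewards.

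Level $k<m$ runs
$$\mathsf{Elim}\big(\rho y_k,\ y_k^2,\ (B/\rho)^2y_k^{1/8}\big).$$
Level $m$ plays arm $1$ if $w\le B$, and runs $\mathsf{Elim}(\rho y_m,\bar y,1)$ otherwise. It leaves no idle rounds.

By Lemma 4, (8) and $\log y\le8y^{1/8}$, the number of idle rounds of level $k<m$ is at most
$$60\kappa\rho\,y_k^{1/8}\log y_k\le480\kappa\rho\,y_k^{1/4}\le\rho y_{k+1}.$$
So every level $k$ receives at most $\rho y_k$ rounds.

**Step 2: Privacy.** Fix the seeds. Past actions determine all test verdicts, and hence the level and role of the next round. Signals have positive probability, so the set of possible action histories does not depend on the rewards. Let the policy be uniform after impossible histories.

Along a fixed action sequence, one reward affects only the signal probabilities of one test. Any $w$ consecutive rounds contain at most $w$ consecutive rounds of a level's clock. Lemma 3(c) therefore gives $(\epsilon,w)$-privacy for every value of the seeds.

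**Step 3: Regret.** We may generate the rewards of different levels from independent streams, so Lemma 4 applies to each level. We have $\phi(\alpha^2z)\le\alpha\phi(z)$ for $0\le\alpha\le1$, and $\log y\le16y^{1/16}$. Level $k<m$ thus costs at most
$$C\big(\sqrt{K\rho y_k}+B^{2/3}\log^{1/3}y_k+\rho y_k^{-1/32}\big).$$
For $k<m$, we have $y_k\ge4$, $y_{k+1}\le y_k/2$ and $\log y_{k+1}=\frac12\log y_k$. Each of the three sums over $k$ is dominated by a geometric series. Since $y_0\le T/B^{2/3}$, their total is at most $C(\sqrt{KT}+\Psi+\rho)$.

If $w\le B$, level $m$ costs at most $\rho\bar y=480^4\rho$. If $w>B$, then $\rho=B$ and $\rho y_m\le T$, and Lemma 4 bounds its cost by $C(\sqrt{KT}+B\log\bar y)$. The total regret is therefore at most
$$C\big(\sqrt{KT}+\Psi+\rho\log(e\kappa)\big).$$
Lemma 2 removes the seeds at a further cost of at most $C\sqrt{KT}$. Regret never exceeds $T$, so (8) completes the proof. ∎

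**Proof of Corollaries 1 and 2.** For $w=1$, the last term of (2) is at most $B^{2/3}\le\Psi$. For $w=T$, it is at least $cT$ when $T\le B$, and it has order $B\log(e+T/B)$ when $T>B$. In the latter case, (9) absorbs $\Psi$. Lemma 1 places the minimax regret under $\epsilon$-DP between those under $(2\epsilon,T)$- and $(\epsilon,T)$-privacy, which have the same order. This proves Corollary 1.

Corollary 2 follows from the upper bound and the prior in Step 5 of the lower bound. ∎

### C.2 Proof for Problem-dependent Regret

**Proof of Theorem 2.** Take $T\ge3$, $\lambda=\log T$ and $\xi=\lambda^{-1/8}$. In this proof, asymptotic notation may depend on $K,\epsilon,w$ and $\nu$.

Let $g$ be a statistic that one reward changes by at most $1$. To *probe* $g$, play arm $1$ ("yes") with probability $1/(1+e^{-\epsilon g})$ and arm $2$ otherwise. Then play arm $1$ for $w-1$ rounds. Discard all these rewards. Both log-probabilities are $\epsilon$-Lipschitz in $g$, and the answer disagrees with the sign of $g$ with probability at most $e^{-\epsilon|g|}$.

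To *fall back*, start the $\epsilon/2$-DP policy of Fact 2 afresh, modified as in Lemma 1. A window contains at most one probe answer, and the fallback uses separate rewards. The policy below is therefore $(\epsilon,w)$-private, with impossible histories treated as before.

**Step 1: Estimation.** Pull each arm $n_0=\lceil\sqrt\lambda\rceil$ times, obtaining means $\hat\mu_a$. Probe $n_0(\hat\mu_a-\theta)$ for each arm $a$ and each $\theta\in\xi\mathbb Z\cap[0,1]$. Let $\tilde\mu_a$ be the largest $\theta$ answered yes, or $0$ if there is none.

Suppose $|\hat\mu_a-\mu_a|\le\xi$ and all probes with $|\hat\mu_a-\theta|\ge\xi$ are correct. Then $|\tilde\mu_a-\mu_a|\le3\xi$. By Hoeffding's inequality and a union bound, the event $\mathcal G$ that this last bound holds for every arm has probability $1-o(\lambda^{-2})$.

**Step 2: Verification.** Let $b$ maximise $\tilde\mu_a$, and put $\beta=\tilde\mu_b-7\xi$. For $a\ne b$, put $\alpha_a=\tilde\mu_a+6\xi$. Fall back unless, for every $a\ne b$,
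$$\alpha_a<\beta\qquad\text{and}\qquad n_a:=\lceil\lambda/\mathrm{kl}(\alpha_a,\beta)\rceil\in[\xi\lambda,\lambda^2].$$
If these conditions hold, pull each $a\ne b$ another $n_a$ times and pull $b$ another $\lceil\lambda^2\rceil$ times. With $\bar\mu_a$ the means of these new rewards, put
$$g=\xi\lambda\min\Big\{\bar\mu_b-\beta-2\xi,\ \min_{a\ne b}(\alpha_a-\xi-\bar\mu_a)\Big\}.$$
Given the past actions, one reward changes $g$ by at most $1$. Probe $g$ a total of $\lceil1/(\epsilon\xi^2)\rceil$ times. Commit to $b$ if every answer is yes, and fall back otherwise.

**Step 3: Wrong commitments.** Condition on Step 1, with $b\ne a^*$. If $g\le-\xi^2\lambda$, all answers are yes with probability at most $e^{-\lambda}=1/T$. If $g>-\xi^2\lambda$, then both $\bar\mu_{a^*}<\alpha_{a^*}$ and $\bar\mu_b>\beta+\xi$.

When $\mu^*\ge\beta$, the first of these events has probability at most $1/T$ by the Chernoff bound. When $\mu^*<\beta$, the second has probability at most $e^{-2\lambda^2\xi^2}\le1/T$. Wrong commitments therefore contribute at most $2$ to the regret.

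**Step 4: The remaining regret.** On $\mathcal G$ and for large $T$, we have $b=a^*$ and, uniformly,
$$n_a=(1+o(1))\frac{\lambda}{\mathrm{kl}(\mu_a,\mu^*)}.$$
In particular, the conditions of Step 2 hold. With probability $1-o(1)$, every $\bar\mu_a$ is within $\xi$ of $\mu_a$. Then $g\ge\xi^2\lambda$, and all probes answer yes with probability $1-o(1)$.

The fallback is thus used with probability $o(1)$, and by Fact 2 it contributes $o(\lambda)$. Verification outside $\mathcal G$ contributes $O(\lambda^2)\,\mathbb P(\mathcal G^c)=o(1)$. Step 1 and all probes take $O(\sqrt\lambda)$ rounds. The total regret is at most
$$\sum_{a\ne a^*}\frac{\Delta_a\lambda}{\mathrm{kl}(\mu_a,\mu^*)}+o(\lambda).\qquad∎$$
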